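# Exact Asymptotics of Full-Rank Attention with Convex Losses, and a Continuous Positional-to-Semantic Transition for Tied Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui, Behrens, Krzakala and Zdeborová predicted that a rank-one attention layer jumps from a positional to a semantic mechanism as its training set grows. We study what happens without the rank restriction. We take isotropic Gaussian tokens in dimension $d$, a finite-rank target, $n\propto d$ sentences of length $L$, weight decay, and a Lipschitz loss that is convex in the logits, such as cross-entropy. We prove that the minimal training loss converges to the infinite-rank limit of the replica-symmetric formula. This holds for tied or untied weights of any diverging rank, at every sample complexity, with no stability condition.

For tied weights, cross-entropy and an even rank-one target, we prove that the semantic overlap vanishes up to $n=d/(L(L+1))$, and that semantic and non-semantic global minimizers never coexist. For a family of targets containing the main example of Cui et al., this yields a sharp transition without a jump. For a purely semantic target, weak decay, long sentences and positional encodings of norm $o(L)$, it occurs at $n\sim d/L^2$. Some of these results extend to the square loss in the ridgeless limit, when interpolation with bounded norm is possible.

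## 1 Introduction

Does a new mechanism appear in an attention layer gradually, or at a sharp boundary? Cui et al. [1] made this question precise in a model where tokens may attend to each other by position or by content. They predicted that the global minimizer of the empirical loss switches discontinuously from the first mechanism to the second.

That prediction concerns query and key matrices of bounded rank. It also rests on replica symmetry, which can fail for non-convex objectives. In a standard attention head the rank is large, and the two mechanisms need not compete for a single direction. With $n\propto d$ samples, such a head has far more parameters than data. It is not clear that any threshold survives, or that the replica formula says anything about it.

We solve this regime for Gaussian tokens and losses convex in the logits. Our contributions are:

- **An exact formula** (Theorem 4.3). For tied or untied weights of diverging rank, including full rank, the minimal training loss converges to the infimum over $k$ of the rank-$k$ replica-symmetric formula.
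- **A sharp and continuous transition** (Theorems 5.1 and 5.2). For tied weights, cross-entropy and a family of mixed targets from [1], the semantic overlap is zero up to a finite threshold and leaves zero continuously.
- **The location of the transition.** In that setting the threshold is at least $d/(L(L+1))$ sentences. The bound is asymptotically attained for a purely semantic target, weak decay, large $L$ and encodings of norm $o(L)$. Semantic attention then emerges when the number $nL^2$ of observed attention scores reaches $d$.

Section 2 reviews related work and Section 3 defines the model. Section 4 states the formula, Section 5 the phase diagram, and Section 6 the limitations. Proofs are in the appendices.

## 2 Related work

**Theory of attention.** For attention of bounded rank, Troiani et al. [2] obtained Bayes-optimal errors and weak-recovery thresholds, and Arnaboldi et al. [3] analysed one-pass SGD. Further transitions are predicted in [4, 5]. Weight decay is known to act as a nuclear norm on the query–key product [6]. Building on [7], Boncoraglio et al. [8] characterize tied attention of extensive rank with $n\propto d^2$ samples. Their result is stated as a claim, under a replicon condition. We treat $n\propto d$, the scale of the transition in [1].

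**Non-convex risk minimization.** Vilucchio et al. [9] prove the replica formula for generalized linear models under weak-convexity and replicon conditions. They combine Gordon's inequality with approximate message passing (AMP). A min-max theorem for matrix variables appears in [10]. We also use AMP for the upper bound, but we remove the replicon condition by increasing the rank. Our lower bound uses noise stability in place of Gaussian comparison.

**Semidefinite programs and stable algorithms.** Javanmard, Montanari and Ricci-Tersenghi [11] proposed, for synchronization problems, that replica symmetry becomes exact as the rank diverges. Comparing a semidefinite program with its low-rank versions is also central to [12]. The projections of a Gaussian cloud that AMP and Lipschitz algorithms can reach are studied in [13, 14]. Our Lemmas A.1 and B.1 are in the spirit of those works.

## 3 Wide attention model

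We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\Pi=I_L-\mathbf 1\mathbf 1^\top/L$.

**Input data model.** A sentence $x\in\mathbb R^{L\times d}$, with $L\ge2$, has independent standard Gaussian entries.

**Target function.** Let $Q_\star\in\mathbb R^{d\times r_t}$ have orthonormal columns, and put $h=xQ_\star$. The target attention matrix is $y=\mathtt T(h)$, where $\mathtt T$ is measurable and takes row-stochastic $L\times L$ values. The label $yx$ used in [1] determines $y$.

**Attention layer.** The positional encodings $p\in\mathbb R^{L\times d}$ satisfy $pQ_\star=0$, and $pp^\top$ does not depend on $d$. The weights $W\in\mathbb R^{d\times ar}$ are either tied ($a=1$, $W=Q$) or untied ($a=2$, $W=(Q,K)$). Set $Z(z)=zz^\top$ in the tied case and $Z(z^Q,z^K)=z^Q(z^K)^\top$ in the untied case. The attention matrix is the row-wise softmax of $Z((x+p)W)$. Our weights are those of [1] divided by $\sqrt d$.

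**Empirical risk minimization.** For $n$ independent samples and $\lambda>0$, let
$$R(W)=\frac1d\sum_{\mu=1}^n\ell\big(Z((x^\mu+p)W);y^\mu\big)+\lambda|W|^2 .$$
Let $\epsilon_g(W)$ be the expected loss on a fresh sample. The main example is the cross-entropy, normalized as
$$\ell(Z;y)=\sum_{i=1}^L \mathrm{KL}\big(y_i\,\|\,\mathrm{softmax}(Z_i)\big).\tag{1}$$

**Summary statistics.** Let $J\in\mathbb R^{d\times s}$ be an orthonormal basis of the span of the columns of $Q_\star$ and the rows of $p$. We take it to start with $Q_\star$, with $pJ$ independent of $d$. Put $\phi=(x+p)J$ and $B=J^\top W$. The *overlap matrix* $S$ is the Gram matrix of the rows of $B$, or of the rows of $B^Q$ and $B^K$ in the untied case.

## 4 Exact characterization of the training loss

**High-dimensional limit.** We let $n/d\to\alpha\in(0,\infty)$, with $L$, $r_t$ and $\lambda$ fixed.

**Assumption 4.1.** The loss is continuous and nonnegative. It is convex and Lipschitz in $Z$, uniformly in $y$.

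**Definition 4.2.** A *system* of rank $k$ consists of deterministic matrices $B\in\mathbb R^{s\times ak}$ and $q\succeq0$, and random matrices $\xi,\delta\in\mathbb R^{L\times ak}$ coupled with $(\phi,y)$. The matrix $\xi$ is independent of $(\phi,y)$ and has independent $\mathcal N(0,q)$ rows. The only condition on $\delta$ is
$$\alpha\,\mathbb E\,\delta^\top\delta\preceq q.\tag{2}$$
The *test field* is $w=\phi B+\xi$ and the *training field* is $z=w+\delta$. The *norm* and the *value* of the system are
$$\nu=|B|^2+\operatorname{tr}q,\qquad \mathcal V=\alpha\,\mathbb E\,\ell(Z(z);y)+\lambda\nu .$$

Let $\Phi_k(\alpha)$ be the infimum of $\mathcal V$ at rank $k$, and let $\Phi(\alpha)=\inf_k\Phi_k(\alpha)$. Let $\mathcal S(\alpha)$ be the set of limit points of $S$ along sequences of systems with $\mathcal V\to\Phi(\alpha)$. This set is nonempty and compact.

Perturbing $q$ shows that it suffices to consider $q\succ0$. Then $\delta=0$ satisfies (2) strictly, and randomization makes the set of pairs $(\mathbb E\ell,\mathbb E\delta^\top\delta)$ convex. Lagrange duality gives
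$$\Phi_k=\inf_{B,\,q\succ0}\ \sup_{V\succ0}\Big\{\alpha\,\mathbb E\min_z\Big[\ell(Z(z);y)+\operatorname{tr}\big((z-w)V^{-1}(z-w)^\top\big)\Big]-\operatorname{tr}(V^{-1}q)+\lambda\nu\Big\}.$$
Up to normalization and the choice of loss, this is the replica-symmetric functional behind Result 4.2 of [1], for isotropic tokens.

**Theorem 4.3.** *Suppose Assumption 4.1 holds and $r\to\infty$ at any rate. For tied or untied weights and all $\alpha,\lambda>0$, the following limits hold in probability.*

1. *$\min_W R(W)\to\Phi(\alpha)$.*
2. *If $R(\hat W)-\min R\to0$, then $\operatorname{dist}(S(\hat W),\mathcal S(\alpha))\to0$.*
3. *For every $\beta\ge0$, $\min_W[R+\beta\epsilon_g]\to\inf\,[\mathcal V+\beta\,\mathbb E\ell(Z(w);y)]$, where the infimum is over all systems.*

The proof shows why large rank helps. Every system splits into a part that AMP can reach and a remainder that it cannot. Spreading the remainder over many weak columns preserves the norm and averages the logits. By convexity the loss does not increase, and the new system is fully reachable.

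## 5 Positional-to-semantic phase transition

Unless stated otherwise, in this section the weights are tied, the loss is (1), $r_t=1$, and $\mathtt T(-h)=\mathtt T(h)$.

**Semantic and positional mechanisms.** The semantic overlap is $\theta=S_{11}=|Q^\top Q_\star|^2$, and the positional overlap is $m=\operatorname{tr}S-\theta$. Let $\Phi^0(\alpha)$ be the infimum of $\mathcal V$ over systems with $\theta=0$. Define
$$\mathcal P=\{\alpha:\ \theta=0\text{ on all of }\mathcal S(\alpha)\},\qquad \alpha_\star=\frac1{L(L+1)} .$$

**Theorem 5.1.** *In this setting, for every $p$ and every $\lambda>0$:*

1. *$(0,\alpha_\star]\subset\mathcal P$.*
2. *$\alpha\in\mathcal P$ if and only if $\Phi(\alpha)=\Phi^0(\alpha)$. If $\alpha\notin\mathcal P$, then $\min_{\mathcal S(\alpha)}\theta>0$.*
3. *$\mathcal P$ is closed in $(0,\infty)$. If $\alpha'\to\alpha\in\mathcal P$, then $\max_{\mathcal S(\alpha')}\theta\to0$.*

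By Theorem 4.3, at each $\alpha$ either all asymptotic minimizers have vanishing semantic overlap or none does. This excludes the crossing of two minima that drives the transition in [1]. The number $\alpha_\star$ is also the AMP weak-recovery threshold of [2], specialized to labels that reveal $\pm h$.

**Mixed target.** Following [1], let
$$\mathtt T(h)=(1-\omega)\,\mathrm{softmax}(\sigma^2hh^\top)+\omega A,\qquad A=\mathrm{softmax}(\kappa I_L),\tag{3}$$
with $0\le\omega<1$, $\sigma>0$ and $\kappa\ge0$. The main example of [1] has $L=2$, $\kappa=\log(3/2)$ and $p_1=-p_2$. Put $\alpha_c=\sup\{\alpha:(0,\alpha]\subset\mathcal P\}$.

**Theorem 5.2.** *For the target (3):*

1. *$\mathcal P$ is bounded, so $\alpha_\star\le\alpha_c<\infty$.*
2. *Let $p=\rho p_0$, where the column space of $p_0$ contains $\mathbf 1^\perp$. For every $\lambda>0$, all sufficiently small $\alpha$, and all sufficiently large $\rho$ (depending on $\alpha$), $\min_{\mathcal S(\alpha)}m>0$.*
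3. *Let $\omega=0$, $\|p\|_{\rm op}=o(L)$ and $\gamma>1$. For all large $L$ and all sufficiently small $\lambda$ (depending on $L$),*
$$\frac1{L(L+1)}\le\alpha_c\le\frac\gamma{L^2}.$$

The semantic overlap therefore vanishes on $(0,\alpha_c]$, is positive at points arbitrarily close to $\alpha_c$, and is continuous at $\alpha_c$. Part 2 shows that the non-semantic phase does use the encodings when they are strong.

**Closed form for the first transition.** The layer can also fit its samples with $S=0$. Two explicit inequalities decide whether this is optimal.

**Proposition 5.3.** *Suppose that $\tau,v>0$ and a positive definite matrix $N=I+D$, which is a function of $y$, solve*
$$N=(I+vG)^{-1},\qquad \alpha\mathbb E|D|^2=1,\qquad \lambda v=1+\alpha\mathbb E\operatorname{tr}D,$$
*where $G$ is the symmetric part of $\mathrm{softmax}(\tau N^2)-y$. Then $0\in\mathcal S(\alpha)$ if and only if*
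$$\alpha\,\mathbb E[h^\top Dh-\operatorname{tr}D]\le1\qquad\text{and}\qquad \alpha\,p^\top\mathbb E[D]\,p\preceq I .$$
*In that case $\Phi(\alpha)=\alpha\mathbb E\ell(\tau N^2;y)+\lambda\tau$.*

**Purely positional baseline.** Let $\alpha\in\mathcal P$. Removing the $Q_\star$ component of the trained weights changes the test logits by $o(1)$ and makes them independent of $y$. The layer therefore cannot beat the fixed mixing matrix $\mathbb Ey$, in cross-entropy or in square error. The same ordering was observed numerically at rank one in [1].

**Square loss.** Let $R_{\rm sq}$ be the risk with loss $|\mathrm{softmax}(Z)-y|^2$. Since $xx^\top/d\to I$, this is the loss of [1] up to normalization and a uniformly vanishing error. Let $\nu_0=\lim_{\lambda\downarrow0}\Phi(\alpha)/\lambda$, a monotone limit computed with the loss (1).

**Corollary 5.4.** *Suppose $y$ has positive entries and $\nu_0<\infty$. Let $\hat W$ minimize $R_{\rm sq}$. Take $d,r\to\infty$ and then $\lambda\to0$.*

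1. *$|\hat W|^2\to\nu_0$ in probability. This part also holds for untied weights and any target from Section 3.*
2. *If $\alpha<\alpha_\star$, then $\theta(\hat W)\to0$.*
3. *For the target (3) with $\omega=0$ and $\alpha$ large, $\theta(\hat W)$ stays bounded away from zero.*

*For untied weights, $\nu_0<\infty$ whenever $\mathbb E|\log y|^2<\infty$. For tied weights and the target (3), $\nu_0<\infty$ if $\omega=0$, or if $L=2$, $\omega\kappa>0$ and $\alpha<1/2$.*

## 6 Limitations

The absence of a jump is proved for diverging rank together with cross-entropy. It neither proves nor refutes the rank-one, square-loss prediction of [1]. The phase diagram is established for tied weights only. We do not show that $\mathcal P$ is an interval, or that the overlaps are unique or continuous inside the semantic phase. Theorem 4.3(3) describes the best trade-off between training and test loss, rather than the test loss of every minimizer. We do not analyse training dynamics.

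## Conclusion

For convex Lipschitz losses and Gaussian tokens, the replica formula for attention becomes exact as the rank diverges. In the tied cross-entropy model, semantic attention still has a sharp onset, but that onset is continuous. The main questions left open are the phase diagram for untied weights and the square loss at fixed weight decay.

## Appendix A. Proof of Theorem 4.3: lower bound

Fix $\beta\ge0$ and a convex Lipschitz function $\psi\ge0$, and let $F=R+\beta\epsilon_g+\psi(S)$. Appendices A and B prove that, in probability,
$$\min_WF\ \longrightarrow\ \Phi_{\beta,\psi}:=\inf\big[\mathcal V+\beta\,\mathbb E\ell(Z(w);y)+\psi(S)\big].\tag{4}$$

### A.1 Convex formulation and rounding

Write $(x^\mu+p)W=\phi^\mu B+X^\mu U$, where $U$ holds the coordinates of $W$ orthogonal to $J$. The stacked matrix $X\in\mathbb R^{nL\times(d-s)}$ is standard Gaussian and independent of the $(\phi^\mu,y^\mu)$. With $q=U^\top U$ we have $\epsilon_g(W)=\mathbb E\ell(Z(w);y)$, which is continuous in $(B,q)$.

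Let $\Omega\in\mathbb R^{ad\times ad}$ be the Gram matrix of the rows of $Q$, or of $Q$ and $K$. Then $F$ is a convex function of $\Omega$. Comparison with $\Omega=0$ confines the minimizers to $\mathcal K=\{\Omega\succeq0:\operatorname{tr}\Omega\le C\}$. Put $F_*=\min_{\mathcal K}F$, so that $0\le F_*\le\min_WF\le C$.

For a standard Gaussian $g\in\mathbb R^{ad\times k}$, round $\Omega$ to the rank-$k$ weights $\Omega^{1/2}g/\sqrt k$. For any fixed matrix $M$,
$$\mathbb E\,|Mgg^\top M^\top/k-MM^\top|\le\sqrt{2/k}\,|M|^2 .$$
The stacked matrix of the $x^\mu+p$ has squared operator norm $O(d)$ in expectation. Rounding any data-dependent $\Omega\in\mathcal K$ therefore increases $\mathbb EF$ by at most $C/\sqrt k$.

### A.2 An inequality for noise-stable vectors

Let $X'=\sqrt{1-\eta}\,X+\sqrt\eta\,X''$, where $X''$ is an independent copy of $X$ and $\eta=d^{-1/2}$.

**Lemma A.1.** *Let $u(X)\in\mathbb R^{d-s}$ be bounded uniformly in $d$, and let $u^\mu$ not depend on $X^\mu$. Both may depend on variables independent of $X$. Suppose $\mathbb E|u(X)-u(X')|^2\to0$ and $\max_\mu\mathbb E|u-u^\mu|^2\to0$. Then*
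$$\frac1d\sum_\mu\mathbb E|X^\mu(u-u^\mu)|^2\le\mathbb E|u|^2+o(1).$$

*Proof.* For a standard Gaussian vector $g$ and a vector field $f$, integration by parts gives
$$\mathbb E(g\cdot f-\operatorname{div}f)^2=\mathbb E|f|^2+\mathbb E\operatorname{tr}[(\nabla f)^2]\le\mathbb E|f|^2+\mathbb E|\nabla f|^2.\tag{5}$$

Let $v$ be the average of $u(X')$ over $X''$. Then $\mathbb E|u-v|^2\to0$, and boundedness gives $\mathbb E|X(u-v)|^2=o(d)$. The Hermite expansion gives
$$\mathbb E|\nabla v|^2\le\max_j\, j(1-\eta)^j\ \mathbb E|u|^2=O(\sqrt d).$$

Define $(\mathcal Av)_i=\sum_j\partial v_j/\partial X_{ij}$. Apply (5) to $v-u^\mu$ as a function of each row $X_i$ of $X^\mu$, and sum:
$$\sum_\mu\sum_{i\in\mu}\mathbb E\big(X_i\cdot(v-u^\mu)-(\mathcal Av)_i\big)^2\le L\sum_\mu\mathbb E|v-u^\mu|^2+\mathbb E|\nabla v|^2=o(d).$$

It remains to bound $\mathcal Av$. The adjoint operator is $(\mathcal A^*f)_j=\sum_i(X_{ij}f_i-\partial f_i/\partial X_{ij})$. Applying (5) to each column of $X$ gives $\mathbb E|\mathcal A^*f|^2\le d\,\mathbb E|f|^2+\mathbb E|\nabla f|^2$. Hence $\mathcal A$ maps Hermite degree $j$ to degree $j-1$ with squared norm at most $d+j-1$. Summing over degrees,
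$$\mathbb E|\mathcal Av|^2\le d\,\mathbb E|v|^2+\mathbb E|\nabla v|^2\le d\,\mathbb E|u|^2+o(d).\qquad\square$$

### A.3 A stable near-minimizer

Let $\|\cdot\|_\varrho$ be the Schatten norm with $\varrho=1+1/\log(2d)$, so that $\|\cdot\|_\varrho\le\|\cdot\|_1\le e\|\cdot\|_\varrho$. By [15],
$$\tfrac12\big(\|M+M'\|_\varrho^2+\|M-M'\|_\varrho^2\big)\ge\|M\|_\varrho^2+(\varrho-1)\|M'\|_\varrho^2 .$$
Let $\hat\Omega$ minimize $\tilde F=F+\|\Omega\|_\varrho^2/\log d$ on $\mathcal K$. Then $F(\hat\Omega)\le F_*+o(1)$, and
$$\tilde F(\Omega)-\tilde F(\hat\Omega)\ge c\,\|\Omega-\hat\Omega\|_1^2/\log^2d\qquad(\Omega\in\mathcal K).\tag{6}$$

This minimizer is stable under two perturbations.

- Replacing $X$ by $X'$ changes $\tilde F$, uniformly on $\mathcal K$, by an amount with mean $O(\sqrt\eta)$. This uses the Lipschitz property of $\ell$ and $\mathbb E\|X-X'\|_{\rm op}^2=O(\eta d)$.
- Let $\hat\Omega^\mu$ minimize the objective $\tilde F^\mu$ that omits sample $\mu$. Since $\ell\ge0$, we have $\tilde F^\mu(\hat\Omega)-\tilde F^\mu(\hat\Omega^\mu)\le\tilde F(\hat\Omega^\mu)-\tilde F^\mu(\hat\Omega^\mu)$. The right side has mean $O(1/d)$.

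By (6) and its analogue for $\tilde F^\mu$, both perturbations move $\hat\Omega$ by $o(1)$ in expected trace norm. Round all these matrices with the same $g$. Since $|\Omega^{1/2}-\Omega'^{1/2}|^2\le\|\Omega-\Omega'\|_1$ by [16], the rounded weights move by $o(1)$ in $L^2$.

Let $(B,U)$ and $(B^\mu,U^\mu)$ be the roundings of $\hat\Omega$ and $\hat\Omega^\mu$. Put $\Theta=(B,q)$ with $q=U^\top U$, and define $\Theta^\mu$ likewise. Set
$$\xi=X^1U^1,\qquad\delta=X^1(U-U^1).$$
The tuple $(\Theta,\phi^1,y^1,\xi,\delta)$ is tight by exchangeability. Take any subsequential limit in law. Since $\Theta-\Theta^1\to0$, in the limit $\Theta$ is independent of $(\phi,y)$. Given these variables, $\xi$ has independent $\mathcal N(0,q)$ rows.

For a compactly supported Lipschitz function $f$ with values in $\mathbb R^{ak}$, apply Lemma A.1 to $u=Uf(\Theta)$ and $u^\mu=U^\mu f(\Theta^\mu)$. By Fatou's lemma, the limit satisfies
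$$\alpha\,\mathbb E|\delta f(\Theta)|^2\le\mathbb E\,f(\Theta)^\top q\,f(\Theta).$$
As $f$ is arbitrary, $\alpha\mathbb E[\delta^\top\delta\mid\Theta]\preceq q$. Conditionally on $\Theta$, the limit is thus a system. Fatou's lemma again gives $\liminf\mathbb EF_*\ge\Phi_{\beta,\psi}-C/\sqrt k$. Letting $k\to\infty$,
$$\liminf\mathbb EF_*\ge\Phi_{\beta,\psi}.\tag{7}$$

## Appendix B. Proof of Theorem 4.3: upper bound

### B.1 Splitting a system

**Lemma B.1.** *Take a system and a $\sigma$-field $\mathcal G$ such that $\xi$ is independent of $\mathcal G\vee\sigma(\phi,y)$. On an enlarged probability space, $\xi=\xi^\circ+\xi'$, where the two parts have independent Gaussian rows with covariances $q^\circ$ and $q'$. They are independent of each other and of $\mathcal G\vee\sigma(\phi,y)$. With $\mathcal F=\mathcal G\vee\sigma(\xi^\circ)$, $\delta^\circ=\mathbb E[\delta\mid\mathcal F]$ and $\delta'=\delta-\delta^\circ$,*
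$$\alpha\,\mathbb E\,\delta^{\circ\top}\delta^\circ\preceq q^\circ,\qquad\alpha\,\mathbb E\,\delta'^\top\delta'=q' .$$

*Proof.* Let $\Sigma=q-\alpha\mathbb E\delta^\top\delta\succeq0$. Start from $q_0=0$ and $\xi_0=0$, and set
$$\delta_t=\mathbb E[\delta\mid\mathcal G,\xi_t],\qquad q_{t+1}=\Sigma+\alpha\,\mathbb E\,\delta_t^\top\delta_t.\tag{8}$$
Here $\xi_0,\dots,\xi_t,\xi$ is a Gaussian path with independent increments and row covariances $q_0,\dots,q_t,q$. It is sampled given $\xi$, independently of everything else.

Along such a path $(\delta_t)$ is a martingale closed by $\delta$. By induction $q_t\preceq q_{t+1}\preceq q$, so the path can be continued. Let $\xi^\circ=\lim\xi_t$ in $L^2$. Martingale convergence gives $\delta_t\to\delta^\circ$, so $q^\circ=\Sigma+\alpha\mathbb E\delta^{\circ\top}\delta^\circ$. Subtract this identity from $q=\Sigma+\alpha\mathbb E\delta^\top\delta$. $\square$

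We may represent $\delta$ as a function of $\xi$ and $\vartheta=(\phi,y,\zeta)$, where $\zeta$ is an independent seed. Call a system *reachable* if the construction with $\mathcal G=\sigma(\vartheta)$ gives $q'=0$.

### B.2 Reachable systems are realized

We use state evolution in the following form ([17], Theorem 1 and its matrix-valued extension). Let the functions $f_t(\vartheta,\cdot)$ be uniformly bounded and Lipschitz, and apply them sample by sample. Let $U_\Sigma$ be independent of $X$, with Gram matrix $\Sigma$. From $U^0=0$ and $\Xi^0=0$, iterate
$$U^{t+1}=U_\Sigma+d^{-1}X^\top f_t(\Xi^t)-U^tb_t,\qquad \Xi^{t+1}=XU^{t+1}-f_t(\Xi^t),$$
where $b_t$ is the Onsager matrix. Then sample averages of pseudo-Lipschitz functions of the iterates converge in probability. The limits are computed with centered Gaussian matrices $\xi_t$ that are independent of $\vartheta$ and have independent rows, with row covariances
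$$\operatorname{Cov}(\xi_{t+1},\xi_{t'+1})=\Sigma+\alpha\,\mathbb E\,f_t(\vartheta,\xi_t)^\top f_{t'}(\vartheta,\xi_{t'}).\tag{9}$$
These covariances are also the limits of $(U^{t+1})^\top U^{t'+1}$.

The laws that (9) defines for square-integrable $f_t$ are $W_2$-limits of those for bounded Lipschitz $f_t$. This follows by induction on $t$. With the last function fixed and Lipschitz, pass to the limit in the earlier steps. Then approximate the last function in $L^2$.

Take $f_t(\vartheta,\xi_t)=\delta_t$. By the martingale property, the path in (8) solves (9). For a reachable system, $q_t\to q$ and $\xi_{t+1}+\delta_t\to\xi+\delta$ in $L^2$. So the weights $(B,U^{t+1})$ realize its penalized value to any accuracy.

### B.3 Spreading the remainder

Split an arbitrary system with $\mathcal G=\sigma(\vartheta)$, and put $z^\circ=\phi B+\xi^\circ+\delta^\circ$. For $j\le k$, let $\xi_j',\delta_j'\in\mathbb R^{L\times a}$ collect the $j$-th column of each block of $\xi'$ and $\delta'$.

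Given $\mathcal F$, let $(\tilde\xi,\tilde\delta)$ be a centered Gaussian pair whose covariance is the sum over $j$ of the conditional covariances of $(\xi_j',\delta_j')$. Then $\tilde\xi$ is independent of $\mathcal F$, with independent rows of some covariance $\tilde q$. Moreover $\operatorname{tr}\tilde q=\operatorname{tr}q'$ and $\alpha\mathbb E\tilde\delta^\top\tilde\delta=\tilde q$. Gaussian regression gives $\tilde\delta=D\tilde\xi+D'\tilde\zeta$, where $D,D'$ are $\mathcal F$-measurable linear maps and $\tilde\zeta$ is a fresh Gaussian seed.

Form a new system from $z^\circ$ and $k'$ conditionally independent copies of $(\tilde\xi+(1-\varepsilon)\tilde\delta)/\sqrt{k'}$. Cross terms vanish, so (2) holds. The norm and $S$ are unchanged. As $k'\to\infty$ and $\varepsilon\to0$, the training and test logits converge in $L^1$ to $\mathbb E[Z(z)\mid\mathcal F]$ and $\mathbb E[Z(w)\mid\mathcal F]$. By Jensen's inequality, the penalized value does not increase in the limit.

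The new system is reachable. Its $z^\circ$ block follows the same recursion (8) as before, so that block has no remainder. Hence the remainder covariance $\Delta$ of each copy satisfies
$$\Delta=(1-\varepsilon)^2\,\mathcal C(\Delta),\qquad\mathcal C(\Delta)=\alpha\,\mathbb E\,(Dg_\Delta)^\top(Dg_\Delta),$$
where $g_\Delta$ is independent of $D$ and has independent $\mathcal N(0,\Delta)$ rows. The map $\mathcal C$ is linear and order-preserving, and $\mathcal C(\tilde q)\preceq\tilde q$. Iterating from $\Delta\preceq\tilde q$ gives $\Delta=0$.

### B.4 End of the proof

Since $r\to\infty$, Sections B.2 and B.3 give $\min_WF\le\Phi_{\beta,\psi}+o_P(1)$. Together with (7) and boundedness, this proves (4) for both $\min_WF$ and $F_*$. Parts 1 and 3 follow.

For part 2, let $S_0\notin\mathcal S(\alpha)$. For some $\varepsilon>0$, all systems with $|S-S_0|\le2\varepsilon$ have $\mathcal V\ge\Phi+\varepsilon$. Apply (4) with $\psi=(|S-S_0|-\varepsilon)_+$. With probability tending to one, $R\ge\Phi+\varepsilon/2$ whenever $|S-S_0|\le\varepsilon$. A finite covering finishes the proof. $\square$

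## Appendix C. Proof of Theorem 5.1

Write $\phi=(h,\phi_p)$, where $\phi_p$ is independent of $h$. Let $b^\top$ be the first row of $B$, so that $\theta=|b|^2$.

### C.1 Averaged systems

Call a system *even* if $b=0$ and $\delta$ is a function of $(hh^\top,\phi_p,\xi)$. An *averaged system* consists of:

- an even system, with training field $z^\circ$, Gaussian part $\xi^\circ$ and norm $\nu^\circ$;
- numbers $\theta,\tau\ge0$, which define $C=\theta hh^\top+\tau I$;
- a matrix $N\succeq0$, measurable for $\mathcal F=\sigma(hh^\top,\phi_p,\xi^\circ)$, such that
$$\alpha\,\mathbb E\operatorname{tr}\big[(N-I)C(N-I)\big]\le\tau.\tag{10}$$

With $\Gamma=NCN$, its value is $\alpha\mathbb E\ell(z^\circ z^{\circ\top}+\Gamma;y)+\lambda(\nu^\circ+\theta+\tau)$.

Suppose that $\mathbb E[w'w'^\top\mid\mathcal F]=C$ and $\alpha\mathbb E|z'-w'|^2\le\tau$, and put $\Gamma=\mathbb E[z'z'^\top\mid\mathcal F]$. If $\tau>0$, let $N\succeq0$ be the solution of $NCN=\Gamma$, which is the Gaussian optimal transport map [18]. If $\tau=0$, take $N=I$. The columns of $z'$ lie in the range of $N$. With $N^+$ the pseudo-inverse, expanding the squares gives
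$$\mathbb E|z'-w'|^2=\mathbb E\operatorname{tr}\big[(N-I)C(N-I)\big]+\mathbb E\operatorname{tr}\big[(z'-Nw')^\top N^+(z'-Nw')\big].\tag{11}$$
So every such pair $(z',w')$ defines an averaged system. We use two facts.

**(A)** *Every system gives an averaged system with the same $\theta$ and no larger value.* Apply Lemma B.1 with $\mathcal G=\sigma(hh^\top,\phi_p)$. Set $w'=hb^\top+\xi'$, $z'=w'+\delta'$, $z^\circ=z-z'$ and $\tau=\operatorname{tr}q'$. Then $\mathbb E[z'\mid\mathcal F]=0$. Since $\mathtt T$ is even, $y$ is $\mathcal F$-measurable, and Jensen's inequality applies.

**(B)** *The value of an averaged system with $\theta=0$ is a limit of values of even systems.* Append to $z^\circ$ the $k$ columns $\sqrt{\tau/k}\,Ng_i$, whose Gaussian parts $\sqrt{\tau/k}\,g_i$ are independent. Then let $k\to\infty$.

### C.2 No semantic overlap below $\alpha_\star$

Let $\chi=\sqrt{\alpha/\alpha_\star}<1$, and apply (A) to a system with $\theta>0$. Put
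$$\tau_0=\theta+\tau,\qquad N_0=(\Gamma/\tau_0)^{1/2},\qquad u=(\alpha\,\mathbb E|N_0-I|^2)^{1/2}.$$
From $2\operatorname{tr}z'^\top w'\le\operatorname{tr}z'^\top N_0^+z'+\operatorname{tr}w'^\top N_0w'$ we get
$$\mathbb E\big[|z'-w'|^2\mid\mathcal F\big]\ge\tau_0|N_0-I|^2-\theta\,\langle N_0-I,\,hh^\top-I\rangle .$$
Since $\mathbb E|hh^\top-I|^2=L(L+1)$, the Cauchy–Schwarz inequality yields
$$\tau_0u^2\le\tau_0-\theta+\theta\chi u .$$
If $u\ge1$, this gives $\theta(u-1)\le\tau_0(u^2-1)\le\theta(\chi u-1)$, which is impossible. So $u<1$ and $\tau_0(1-u^2)\ge(1-\chi)\theta$.

Let $\sqrt{\tau_1}=\sqrt{\tau_0}\,(1+u)/2$. As $\alpha L<1$, the triangle inequality gives $\alpha\mathbb E|\Gamma^{1/2}-\sqrt{\tau_1}I|^2\le\tau_1$. The same $\Gamma$ therefore belongs to an averaged system with parameters $(0,\tau_1)$. Also $\tau_0-\tau_1\ge\tau_0(1-u^2)/2$. By (B), every system satisfies
$$\mathcal V\ge\Phi^0+\tfrac12\lambda(1-\chi)\,\theta.\tag{12}$$
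Hence $(0,\alpha_\star)\subset\mathcal P$.

### C.3 Comparison with averaged systems

**Lemma C.1.** *If $\Phi^0=\Phi$, then every averaged system has value at least $\Phi$.*

*Proof.* Suppose an averaged system has value $\Phi-\gamma$ with $\gamma>0$. By (A) and (B), there is an even system $z_0$ with value at most $\Phi+\varepsilon$.

We first couple $z_0$ and $z^\circ$ into one system. The possible cross-covariances $c$ of their Gaussian rows form a compact convex set. The map $c\mapsto\alpha\mathbb E_c\,\delta_0^\top\delta^\circ$ is continuous, and by (2) it sends this set into itself. At a Brouwer fixed point, the joint system satisfies (2).

Let $g$ be a fresh standard Gaussian vector. Consider the column $z'=N(\sqrt\theta\,h+\sqrt\tau\,g)$, with test field $\sqrt\theta\,h+\sqrt\tau\,g$. It satisfies (2) by (10). Its cross terms with even systems vanish, by the symmetry $(h,g)\mapsto(-h,-g)$. So $(\sqrt{1-t}\,z_0,\sqrt t\,z^\circ,\sqrt t\,z')$ is a system. Its logits are
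$$(1-t)z_0z_0^\top+t(z^\circ z^{\circ\top}+\Gamma)+t\Delta,\qquad\Delta=z'z'^\top-\Gamma .$$
The matrix $\Delta$ has mean zero over $g$. The gradient of (1) is bounded and Lipschitz, so $t\Delta$ adds $O(\mathbb E\min(t^2|\Delta|^2,t|\Delta|))=o(t)$ to the loss, uniformly in $z_0$. By convexity, the value is at most $\Phi+\varepsilon-t\gamma+o(t)$. Choosing $t$ and then $\varepsilon$ small gives a contradiction. $\square$

### C.4 No coexistence

Assume $\Phi^0=\Phi$. Suppose that along some sequence of systems $\mathcal V\to\Phi$ while $\theta$ stays bounded away from zero. The norms are bounded. Apply (A) and put $e=b/|b|$. By Lemma C.1, the averaged values also tend to $\Phi$, so no modification can lower them by a fixed amount.

*Step 1: averaging barely changes the attention.* Let $\bar\Gamma=z^\circ z^{\circ\top}+\Gamma$, which is tight. The gap in Jensen's inequality equals $\alpha\mathbb E\ell(zz^\top;\mathrm{softmax}\,\bar\Gamma)$, and it tends to zero. Hence $(zz^\top-\bar\Gamma)\Pi\to0$ in probability. Taking traces,
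$$|\Pi z|^2\le\operatorname{tr}\bar\Gamma+o_P(1).\tag{13}$$

*Step 2: the semantic column carries Gaussian noise.* Replace $b$ by $(1-\varepsilon)b$ and $\delta'$ by $\delta'+\varepsilon hb^\top$. This leaves $z'$ unchanged and increases $\alpha\mathbb E|\delta'|^2$ by at most
$$\iota=2\alpha\varepsilon\,(L\theta\,\mathbb E|\delta'e|^2)^{1/2}+\alpha\varepsilon^2L\theta .$$
Append one independent Gaussian column of variance $\iota$ to both $w'$ and $z'$. This defines an averaged system whose value has changed by at most $O(\iota)-\lambda\varepsilon\theta$. If $\mathbb E|\delta'e|^2\to0$ along a subsequence, a small fixed $\varepsilon$ gives a fixed gain. So $e^\top q'e=\alpha\mathbb E|\delta'e|^2$ is bounded away from zero, and so is $\tau$.

*Step 3: $z'$ is nearly linear in $w'$.* Suppose (10) had slack bounded away from zero. Keep $\Gamma$, and apply (11) to the pair $N(\sqrt\theta h+\sqrt\tau g)$ and $\sqrt\theta h+\sqrt{\tau-\varepsilon}\,g$. For small fixed $\varepsilon$, this gives an averaged system with parameter $\tau-\varepsilon$, and a gain of $\lambda\varepsilon$. So the slack tends to zero, and so does the last term of (11). The matrix $N$ is tight, because $\tau|N|^2\le\operatorname{tr}\Gamma$. Therefore $z'-Nw'\to0$ in probability.

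*Step 4: the Gaussian noise contradicts (13) unless $\Pi N$ vanishes.* Steps 1 and 3 give
$$|\Pi N\xi'e|\le Y+o_P(1),\qquad Y=(\operatorname{tr}\bar\Gamma)^{1/2}+|z^\circ e|+\sqrt\theta\,|Nh| .$$
The variable $Y$ is tight and $\mathcal F$-measurable. The vector $\xi'e$ is isotropic Gaussian and independent of $\mathcal F$, with variance bounded away from zero. If $\mathbb P(|\Pi N|>\varepsilon)$ stayed bounded away from zero, so would $\mathbb P(|\Pi N\xi'e|>Y+1)$. Hence $\Pi N\to0$, and so $\Gamma\Pi\to0$, in probability.

The loss (1) depends on $Z$ only through $Z\Pi$. So deleting $\Gamma$ changes it by $o(1)$ outside an event of vanishing probability. On that event set $\delta^\circ=0$. This preserves (2), and the losses of the test fields are uniformly integrable. The resulting system has value at most $\Phi-\lambda\theta+o(1)$, a contradiction.

Thus $\Phi^0=\Phi$ implies $\alpha\in\mathcal P$. Conversely, setting $b=0$ changes the value of a system of bounded norm by $O(|b|)$. So if $\theta$ vanishes anywhere on $\mathcal S(\alpha)$, then $\Phi^0=\Phi$. Compactness of $\mathcal S(\alpha)$ completes part 2.

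### C.5 Continuity

A system for $\alpha'$ becomes a system for $\alpha$ when $\delta$ is multiplied by $\min(1,\sqrt{\alpha'/\alpha})$. For bounded norms, the value changes by $o(1)$ as $\alpha'\to\alpha$. So $\Phi$, $\Phi^0$ and $\Phi_{\beta,\psi}$ are continuous, and limit points of $\mathcal S(\alpha')$ lie in $\mathcal S(\alpha)$. With part 2, this gives part 3 and the endpoint in part 1. $\square$

## Appendix D. Proofs of Theorem 5.2 and Proposition 5.3

Let $y_0=\mathrm{softmax}(\sigma^2hh^\top)$. It is the row normalization of the matrix $(e^{\sigma^2h_ih_j})_{ij}$, which is almost surely positive definite. So its eigenvalues are positive and one of them is $1$, whence $\operatorname{tr}y_0>1$. By exchangeability, $\mathbb Ey_0=\mathrm{softmax}(\bar\tau_0I)$ and $\bar y:=\mathbb Ey=\mathrm{softmax}(\bar\tau I)$ for some $\bar\tau_0,\bar\tau>0$.

### D.1 The semantic phase

Let $H=\mathbb E\ell(\bar\tau I;y)>0$. If $\theta=0$, then $w$ is independent of $y$, so
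$$\mathbb E\ell(ww^\top;y)=H+\mathbb E\ell(ww^\top;\bar y)\ge H+(c\nu-c')_+ .$$
Here we used that $\bar y$ has positive entries and that $\mathbb E|\Pi w|^2\ge(L-1)\nu$. For $\alpha\ge1$, replacing $w$ by $z$ changes the expected loss by $O(\nu/\sqrt\alpha)$. Hence $\liminf_{\alpha\to\infty}\Phi^0/\alpha\ge H$.

Systems with $\delta=0$ and $q=\bar\tau I_k/k$ give $\limsup_{\alpha\to\infty}\Phi/\alpha\le\mathbb E\ell(\bar\tau I+\theta hh^\top;y)$ for every $\theta\ge0$. The right side equals $H$ at $\theta=0$, with derivative $(1-\omega)\mathbb E\langle\mathbb Ey_0-y_0,hh^\top\rangle$. This derivative is negative, because convexity gives
$$0>\mathbb E\ell(\sigma^2hh^\top;y_0)-\mathbb E\ell(\bar\tau_0I;y_0)\ge\sigma^2\,\mathbb E\langle\mathbb Ey_0-y_0,hh^\top\rangle .$$
So $\Phi<\Phi^0$ for all large $\alpha$.

### D.2 The positional phase

For $v\perp\mathbf 1$, define
$$M(v)=\mathbb E\min_{z\in\mathbb R^{L\times L}}\big[\ell(zz^\top;y)+\lambda|z-ve_1^\top|^2\big].$$
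We claim that $M(v)<M(0)$ for some $v$. Let $z(y)$ be a measurable minimizer at $v=0$.

- If $\mathbb P(\Pi z\ne0)>0$, choose $v$ with $\mathbb E|z^\top v|>0$. Rotating $z$ on the right gives $M(tv)\le M(0)-2\lambda t\,\mathbb E|z^\top v|+O(t^2)$.
- Otherwise $z=0$ almost surely. Then $M(tv)\le\mathbb E\ell(t^2vv^\top;y)=M(0)-t^2v^\top\bar yv+o(t^2)$, and $v^\top\bar yv>0$ for $v\neq0$.

Fix such a $v$, and now let $z$ be a minimizer for it. Choose $B$ with $b=0$, $pJB=ve_1^\top$ and $|B|=O(1/\rho)$. For $\alpha L<1$, set
$$q=\frac{\alpha}{1-\alpha L}\,\mathbb E(z-\phi B)^\top(z-\phi B),\qquad\delta=z-\phi B-\xi.\tag{14}$$
Then (2) holds with equality, and $\Phi\le\alpha M(v)/(1-\alpha L)+O(1/\rho)$.

Any system with $B=0$ has $\alpha\mathbb E|z|^2\le(1+\sqrt{\alpha L})^2\operatorname{tr}q$. Its value is therefore at least $\alpha M(0)/(1+\sqrt{\alpha L})^2$. For small $\alpha$ and large $\rho$, it follows that $0\notin\mathcal S(\alpha)$. Since $\theta=0$ on $\mathcal S(\alpha)$ for $\alpha\le\alpha_\star$, part 2 follows.

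### D.3 Long sentences

Let $\omega=0$ and $\alpha=\gamma/L^2$. All norms below scale by $\sigma^2$, so we write the computation for $\sigma=1$. Fix $0<\varepsilon<\gamma(\sqrt\gamma-1)^2$.

Consider the averaged system with $z^\circ=0$ and
$$\theta=\frac{\gamma^2-\gamma}{L^2},\qquad\tau=\frac\gamma L+\frac{\varepsilon-\gamma^2}{L^2},\qquad N=\frac{hh^\top}{\sqrt{h^\top Ch}} .$$
It has $\Gamma=hh^\top$, and hence zero loss. The left side of (10) is
$$\alpha\Big[L+L\theta+L\tau-2\,\mathbb E\sqrt{\theta|h|^4+\tau|h|^2}\Big]=\frac\gamma L-\frac{\gamma^2+o(1)}{L^2},$$
so (10) holds for large $L$. Its norm is $\nu_1=\gamma/L+(\varepsilon-\gamma)/L^2$.

Suppose that $\alpha\in\mathcal P$ along a sequence $\lambda\to0$. By Lemma C.1, $\Phi^0\le\lambda\nu_1$. So there are systems with $\theta=0$, $\mathbb E\ell\to0$ and $\limsup\nu\le\nu_1$. Pass to a subsequence along which $\operatorname{tr}q$ and $|B|^2$ converge, as does the joint law of $h$ and the Gram matrix of the rows of $z$ and $w$.

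In the limit, $(zz^\top-hh^\top)\Pi=0$. So there is a unit vector $u$ with $\Pi z=\Pi hu^\top$ and $zu=h$. Therefore
$$|z-w|^2\ge|h-wu|^2+|\Pi w(I-uu^\top)|^2\ge|h|^2-2|w^\top h|+|\Pi w|^2 .$$
Along the sequence, $w$ is Gaussian and independent of $h$, so the right side is uniformly integrable. By Fatou's lemma and (2), the limits satisfy
$$\operatorname{tr}q\ge\alpha\Big[L-2\sqrt{L\nu+\|p\|_{\rm op}^2|B|^2}+(L-1)\nu\Big].$$
Together with $\nu\le\nu_1$, this forces $L\nu=\gamma+o(1)$ as $L\to\infty$. By concavity of the square root, the term containing $p$ lowers the right side by at most $\alpha\|p\|_{\rm op}^2|B|^2/\sqrt{L\nu}$. For large $L$ this is at most $|B|^2$. Hence
$$\nu\ge\alpha\big[L-2\sqrt{L\nu}+(L-1)\nu\big]=\frac\gamma L+\frac{\gamma^2-2\gamma^{3/2}+o(1)}{L^2}>\nu_1,$$
a contradiction. So $\gamma/L^2\notin\mathcal P$ for all small $\lambda$, which completes the proof of Theorem 5.2. $\square$

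### D.4 Proof of Proposition 5.3

Let $\Phi_{\rm mem}=\alpha\mathbb E\ell(\tau N^2;y)+\lambda\tau$ and $\mathcal M=\lambda vI-\alpha\mathbb E\phi^\top D\phi$. Since $D$ is even in $h$, the matrix $\mathcal M$ is block diagonal. The two stated inequalities say exactly that $\mathcal M\succeq0$.

For vectors $z$ and $w$,
$$z^\top Gz+\frac{|z-w|^2}v=-\frac{w^\top Dw}v+(z-Nw)^\top(G+I/v)(z-Nw).\tag{15}$$
The hypotheses also give $-\alpha\mathbb E\langle G,N^2\rangle=\lambda$. Bound $\ell$ below by its tangent at $\tau N^2$, apply (15) to each column, and use (2). The terms in $\operatorname{tr}q$ cancel, so every system satisfies
$$\mathcal V\ge\Phi_{\rm mem}+\langle S,\mathcal M\rangle/v.\tag{16}$$
The systems with $B=0$, $q=\tau I_k/k$ and $\delta=D\xi$ have values tending to $\Phi_{\rm mem}$. This settles the case $\mathcal M\succeq0$.

Suppose instead that $f^\top\mathcal Mf<0$ for some $f\in\mathbb R^s$. To these systems, append $\sqrt t$ times a column with $w=\phi f+\sqrt{q_0}\,g$ and $\delta=(1-\varepsilon)Dw$. Choose $q_0=O(1/\varepsilon)$ so that $\alpha\mathbb E|\delta|^2=q_0$. Let $k\to\infty$. By (15), the derivative of the value at $t=0$ is $f^\top\mathcal Mf/v+O(\varepsilon)$, which is negative for small $\varepsilon$. So $\Phi<\Phi_{\rm mem}$, and (16) gives $0\notin\mathcal S(\alpha)$. $\square$

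## Appendix E. Proof of Corollary 5.4

**Concentration.** Adding a sample raises $F_*$ by at most $1/d$ times its loss at the previous minimizer. Given the other samples, this loss is uniformly sub-exponential. The Doob martingale of $F_*$ thus has conditionally sub-exponential increments of size $O(1/d)$. Bernstein's inequality gives
$$\mathbb P(|F_*-\mathbb EF_*|>t)\le2e^{-cdt^2}\qquad(0<t\le1).\tag{17}$$

**Comparison of the two losses.** By Pinsker's inequality, the square loss is at most (1). Hence $R_{\rm sq}(\hat W)\le\lambda\nu_0+o_P(1)$, and $|\hat W|^2\le\nu_0+o_P(1)$.

Fix $\lambda'>0$ and $\varepsilon>0$, and recall that $y$ has positive entries. For small $\lambda$, with probability tending to one, the loss (1) at $\hat W$ is at most $\varepsilon$ on some set of $\lceil(1-\varepsilon)n\rceil$ samples. There are $\exp(O(n\varepsilon\log(1/\varepsilon)))$ such sets. Apply (4) and (17) to each of them, with weight decay $\lambda'$, and take a union bound. Then let $\varepsilon\to0$, using the continuity in $\alpha$ from Section C.5, whose proof also covers untied weights. In the iterated limit,
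$$\lambda'|\hat W|^2+\psi(S(\hat W))\ge\Phi_{0,\psi}(\alpha;\lambda')-o_P(1).\tag{18}$$

For part 1, take $\psi=0$ and let $\lambda'\to0$.

For part 2, put $c_0=(1-\chi)/2$ and take $\psi=\lambda'c_0(1-\theta)_+$. By (12), $\Phi_{0,\psi}\ge\Phi+\lambda'c_0$. So (18) gives
$$c_0\min(\theta(\hat W),1)\le\nu_0-\Phi(\alpha;\lambda')/\lambda'+o_P(1).$$
Let $\lambda'\to0$.

For part 3, take $\lambda'=1$. The target weights show that $\nu_0\le\sigma^2$, and Section D.1 gives $\Phi^0>\nu_0+2$ for large $\alpha$. So for some $\theta_0>0$, every system with $\theta\le2\theta_0$ has $\mathcal V\ge\nu_0+1$. With $\psi=(\nu_0+1)(\theta/\theta_0-1)_+$, inequality (18) forces $\theta(\hat W)\ge\theta_0$ with probability tending to one.

**Finiteness of $\nu_0$.** For untied weights, let $\tau^2=\alpha\mathbb E|\log y|^2$, with the logarithm taken entrywise. Take $B=0$, $q=\tau I_{2k}/k$, $\delta^K=0$ and $\delta^Q=(\log y)\,\xi^K/\tau$. Then (2) holds and $Z(z)\to\log y$ in $L^1$ as $k\to\infty$. So $\nu_0\le2\tau$.

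For tied weights with $\omega=0$, use the target weights. Finally, let $L=2$ and $\omega\kappa>0$. The numbers $l_i=\log(y_{ii}/(1-y_{ii}))$ are bounded, and $l_1+l_2$ is bounded below by a positive constant. The matrix
$$\operatorname{diag}(l_1,l_2)-\frac{l_1l_2}{l_1+l_2}\,\mathbf 1\mathbf 1^\top$$
is therefore bounded and positive semidefinite, and its softmax is $y$. Let $z$ be its square root, and apply (14) with $B=0$ and $\alpha<1/2$. $\square$
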